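\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ddet}{\delta_{\mathrm{det}}}
\newcommand{\dmer}{\delta_{\mathrm{mer}}}
\newcommand{\es}{\epsilon^*}
\newcommand{\wh}{\widehat}

\title{Exact limits of multiple change-point detection for high-dimensional time series via Sparsified Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cho and Fryzlewicz (2015) segment the second-order structure of a high-dimensional time series by reducing it to a panel of $d$ scaled $\chi^2_1$ sequences of length $T$, which are serially correlated and arbitrarily dependent on one another. Their consistency theorem needs the change-points to be more than $T^{3/4}$ apart. We determine, with exact leading constants, the smallest spacing at which the change-points of such a panel can be counted and the smallest error with which they can be located.

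The critical spacing is logarithmic and is the larger of two quantities. One governs the detection of a change. The other arises only in panels, and governs whether changes in different sequences can be told from one common change. Once counting is possible, the minimax location error does not depend on $d$. Both limits are attained in $O(dT)$ operations by a new algorithm, Sparsified Voting, whose guarantees extend to the multivariate Locally Stationary Wavelet model.
\end{abstract}

\section{Introduction}

Changes in the autocovariances and cross-covariances of a multivariate time series show up as changes in the means of its local periodograms. Cho and Fryzlewicz (2015), henceforth CF, use this to reduce segmentation to a problem about a panel of multiplicative sequences, for which they propose Sparsified Binary Segmentation (SBS). Their main theorem assumes balanced spacings of order at least $T^\Theta$, $\Theta>3/4$, and $dT^{-\log T}\to0$. It bounds the location error by a multiple of $T^{2-2\Theta}$ if $\Theta<1$, and of $\log^{2+\vartheta}T$, $\vartheta>0$, if $\Theta=1$. A note by the same authors corrects one of their lemmas. We compare with the theorem as originally stated and use none of its lemmas.

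Much of the later work concerns rates. Cho (2016) and Wang and Samworth (2018) give other ways of aggregating a panel. Barigozzi et al.\ (2018), Wang et al.\ (2021), Zhang and Chan (2023) and Cen and Cho (2026) locate second-order changes in high dimensions, and Moen (2024) finds minimax rates for testing for one such change. For changes in the mean, Pilliat et al.\ (2023) obtain detection conditions that are optimal up to constant factors when the coordinates are independent, and Bastian et al.\ (2026) construct simultaneous confidence intervals. Verzelen et al.\ (2023) find the optimal rates for a single sequence and raise the question of exact constants for multiple change-points.

The closest results with exact constants assume independence. Jang and Walther (2024) find the constant for detecting many changes in one Gaussian sequence. Chan and Walther (2015), Chan and Chen (2017) and Hu et al.\ (2023) find detection boundaries for panels of independent sequences. For a single change, Reale et al.\ (2026) obtain sharp exponents for dating a sparse break in an independent Gaussian panel, and Yadav et al.\ (2026) bound the location error in terms of Chernoff information. To our knowledge, no exact threshold for counting or locating multiple change-points is available for a dependent panel.

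In this paper we obtain both, for a class that contains the model of CF. There are three main findings.
\begin{itemize}
\item The critical spacing is $\delta^*=\max(\ddet,\dmer)$. The detection threshold $\ddet$ is a panel analogue of that of Jang and Walther (2024). The merging threshold $\dmer$ is new. In moderate dimensions it is strictly larger, so the detection condition does not suffice for counting.
\item At every spacing above $\delta^*$, the minimax location error is the root of an equation that does not involve $d$. For spacing $T^\Theta$, $\Theta<1$, it is an explicit constant times $(1-\Theta)\log T$.
\item Unknown nonstationary serial correlation with spectral norm at most $\Phi$ divides the effective sample size by exactly $\Phi$.
\end{itemize}
No balance condition is needed, and the only restriction on $d$ is the necessary one contained in $\delta^*$.

The limits are attained by Sparsified Voting (SV), which borrows several ideas. Thresholding each sequence before aggregating is due to CF. Accepting segmentations through local tests follows Frick et al.\ (2014), and comparing candidates in pairs follows Birg\'e (2006). The protection that a majority gives against arbitrary dependence is discussed by Gasparin and Ramdas (2024). Reporting the midpoint of a confidence set is in the spirit of Huber (1968), and our lower bounds use the tilting of Chernoff (1952). The new ingredients are the rule that weighs competing change-points by their votes, the geometric Lemma~\ref{lem:geo}, and the coupling that shows $\dmer$ to be necessary.

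Section~\ref{sec:gen} presents the thresholds, the algorithm and the main theorems. Section~\ref{sec:lsw} treats the multivariate Locally Stationary Wavelet (LSW) model. All proofs are collected in the Appendix.

\section{The SV algorithm in a generic setting}
\label{sec:gen}

We observe
\[
Y^{(k)}_t=\sigma^{(k)}_t\,(Z^{(k)}_t)^2,\qquad t=1,\dots,T;\ k=1,\dots,d.
\]
The levels $\sigma^{(k)}_t>0$ are constant on each interval $(\eta_q,\eta_{q+1}]$, where $0=\eta_0<\eta_1<\dots<\eta_{N+1}=T$. The levels, the change-points and their number $N\ge0$ are unknown. Let $\cK_q$ be the set of sequences whose level changes at $\eta_q$. Given positive integers $\delta\le T$ and $s\le d$ and real numbers $\Phi\ge1$ and $\rho>1$, let $\cP$ be the class of models satisfying the following conditions.
\begin{itemize}
\item[(A1)] $\eta_{q+1}-\eta_q\ge\delta$ for $q=0,\dots,N$.
\item[(A2)] For each $k$, $(Z^{(k)}_t)_{t=1}^T$ is a centered Gaussian vector with unit variances whose covariance matrix has spectral norm at most $\Phi$.
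\item[(A3)] For $q=1,\dots,N$ we have $|\cK_q|\ge s$, and $|\log(\sigma^{(k)}_{\eta_q+1}/\sigma^{(k)}_{\eta_q})|\ge\log\rho$ for all $k\in\cK_q$.
\end{itemize}
As in CF, nothing is assumed about the joint law of different sequences. Their summability condition on the autocorrelations bounds the absolute row sums of the covariance matrix, so it implies (A2). Their bounds $\sigma^*$ on the levels and $\sigma_*$ on the jumps imply (A3) with $s=1$ and $\rho=\sigma^*/(\sigma^*-\sigma_*)$.

\subsection{Voting for high-dimensional data}
\label{sec:alg}

Fix an error probability $\alpha\in(0,1/4]$ and put
\[
\Delta=\log\rho,\qquad A=\log\frac{T}{\alpha\delta},\qquad B=\log\frac ds,\qquad H(y)=e^y-1-y .
\]
For $\lambda\in[0,1]$ and $u,v,\beta\ge0$, define
\begin{align}
c_\lambda(h)&=\log(1-\lambda+\lambda e^h)-\lambda h=\min_y\{(1-\lambda)H(y)+\lambda H(y+h)\},\label{eq:c}\\
G_\lambda(u,v)&=\min_h\{u\,c_\lambda(h+\Delta)+v\,c_\lambda(h)\},\qquad \Gamma(u,v)=\max_\lambda G_\lambda(u,v),\nonumber\\
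S_\beta(u,v)&=\min\left\{\max_\lambda\frac{G_\lambda(u,v)}{2\Phi(A+\lambda\beta)},\ \max_\lambda\frac{G_\lambda(v,u)}{2\Phi(A+\lambda\beta)}\right\}.\nonumber
\end{align}
To interpret $S_\beta$, take two level profiles whose logarithms differ by an unknown constant at $v$ time points, and by that constant $\pm\Delta$ at $u$ others. Roughly, $S_\beta(u,v)>1$ says that they can be told apart with error probabilities $e^{-A}$ and $e^{-A-\beta}$. The following three configurations turn out to be the hardest.

\begin{description}
\item[(A) A sparse change or none.] On a stretch of length $2\delta$, either nothing changes or $s$ sequences change in the middle. This leads to
\[
\ddet=1/S_B(1,1).
\]
\item[(B) Two changes or one.] On a stretch of length $3\delta$, either all sequences change at $(1+w)\delta$, or $s$ of them change at $\delta$ and the rest at $2\delta$. Dependence across the panel can make both groups misleading at once, so their evidence does not add up. This leads to
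\[
\dmer=1\Big/\min_{0\le w\le1}\max\{S_B(w,3-w),\,S_0(1-w,2+w)\}.
\]
\item[(C) A displaced change.] A change lies at one of two points $2\epsilon$ apart, with $\delta$ further observations on each side. This leads to the error $\es$ defined by
\[
\Gamma(\es,\delta)=\Phi A .
\]
\end{description}
Set $\delta^*=\max(\ddet,\dmer)$, and define $w_0$ by $\delta^*S_0(w_0,3-w_0)=1$. We check after Lemma~\ref{lem:G} that there is a unique such $w_0\in(0,1/2]$ and, when $\delta\ge\delta^*$, a unique $\es\in(0,\delta/2]$.

The algorithm works on a grid determined by a large constant $K$, a multiple of $4$. Let $m=\lfloor\delta/K\rfloor$ and $n=\lfloor T/m\rfloor$. Cell $i\in\{1,\dots,n\}$ is the time interval $((i-1)m,im]$, and $x_i^{(k)}$ is the logarithm of the mean of $Y_t^{(k)}$ over it. A \emph{candidate} is a set $\xi\subset\{1,\dots,n-1\}$ such that the points of $\xi\cup\{0,n\}$ are at least $K$ apart. A vector $g\in\mathbb R^n$ jumps at $a$ if $g_{a+1}\ne g_a$. It is a \emph{$\xi$-signal} if all its jumps are at points of $\xi$ and have size at least $\Delta$. Cell $i$ is \emph{$\xi$-clean} if none of $i,i-1,i-2$ lies in $\xi$. The window $W_b$ consists of the cells $i$ with $b-6K<i\le b+6K$.

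Fix a tolerance $\gamma\in(0,1)$. For $b\in\xi$, sequence $k$ \emph{votes} for $(b,\xi)$ if some $\xi$-signal $g$ that jumps at $b$ satisfies
\begin{equation}
\frac{m}{2\Phi}\sum_{i\in W_b,\ i\ \xi\text{-clean}}H(x_i^{(k)}-g_i)\le(1+\gamma/8)A.\label{eq:vote}
\end{equation}
Let $V(b,\xi)$ be the number of votes. The threshold in \eqref{eq:vote} is free of $d$. A change shared by many sequences may produce many votes at wrong locations nearby, but with high probability it produces more at the right one. The next definitions exploit this. Put
\[
M=72,\qquad R=M+(2+\gamma)\es/m,\qquad R'=(1-w_0)K-M .
\]
For candidates $\zeta$ and $\xi$, a \emph{link} is a set $\{a,b\}$ with $a\in\zeta$, $b\in\xi$ and length $r=|a-b|\in(0,K)$. Two distinct links are \emph{adjacent} if they share an end. A link of length $r$ is
\begin{itemize}
\item \emph{broken} if $r\ge\max(R',r')$ for some adjacent link of length $r'$;
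\item \emph{tight} if $r\le R$, and $\max(r,r')\ge R'$ for every adjacent link of length $r'$.
\end{itemize}

\begin{description}
\item[SV algorithm]
\item[Step 1] Compute the cell means and the votes.
\item[Step 2] Accept a candidate $\zeta$ if both of the following hold.
\begin{description}
\item[Step 2.1] $V(a,\zeta)\ge s/2$ for all $a\in\zeta$.
\item[Step 2.2] For every candidate $\xi$ and every $b\in\xi\setminus\zeta$ with $V(b,\xi)\ge s/2$, there is an unbroken link $\{a,b\}$ that is tight or satisfies $V(a,\zeta)>V(b,\xi)$.
\end{description}
\item[Step 3] All accepted candidates have the same size (Lemma~\ref{lem:acc}). Call it $\wh N$, with $\wh N=0$ if none is accepted. Let $\wh\eta_q$ be $m$ times the midpoint of the range of their $q$th points.
\item[Step 4] If $74m>\gamma\es$, replace the $\wh\eta_q$ by the estimates of Section~\ref{sec:post}.
\end{description}

\subsection{Consistency and optimality of the SV algorithm}

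\begin{thm}\label{thm:up}
For every $\gamma\in(0,1)$ and $\bar\rho>1$, the constants $K$ and $\theta$ (Section~\ref{sec:post}) of the algorithm and a number $A_0$ can be chosen, depending on $\gamma$ and $\bar\rho$ only, so that the following holds. If $\rho\le\bar\rho$, $A\ge A_0$ and $\delta\ge(1+\gamma)\delta^*$, then every model in $\cP$ satisfies
\begin{equation}
\p\left\{\wh N=N;\ |\wh\eta_q-\eta_q|\le(1+\gamma)\es\text{ for }q=1,\dots,N\right\}\ge1-\alpha.\label{eq:main}
\end{equation}
Given its tuning constants, the algorithm uses $O(dT)$ arithmetic operations and evaluations of elementary functions.
\end{thm}

\begin{thm}\label{thm:low}
For every $\gamma\in(0,1)$ and $\bar\rho>1$ there is $A_0$ such that, if $\rho\le\bar\rho$, $A\ge A_0$ and $T\ge5\delta$, the following hold for every estimator.
\begin{itemize}
\item[(i)] If $d\ge2s$ and $\delta\le(1-\gamma)\delta^*$, then $\inf_{\cP}\p(\wh N=N)<1-\alpha$.
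\item[(ii)] If $\delta\ge\delta^*$, then $\inf_{\cP}\p\{\wh N=N;\ |\wh\eta_q-\eta_q|\le(1-\gamma)\es\text{ for all }q\}<1-\alpha$.
\end{itemize}
If $\alpha$ is fixed and $A\to\infty$, both infima tend to $0$. The conclusions also hold for the subclass in which the whole array $(Z^{(k)}_t)$ is jointly Gaussian, provided in (i) that $\ddet\ge\dmer$ or $B\le\gamma A/2$.
\end{thm}

All of $d,s,\delta,\rho,\Phi$ and $\alpha$ may vary with $T$. The condition $A\ge A_0$ holds eventually if $\alpha\to0$ or $\delta/T\to0$. We do not determine the exact critical spacing when $d<2s$, or for jointly Gaussian arrays outside the two stated ranges. Theorem~\ref{thm:up} holds in those cases too.

To make the thresholds explicit, let $\kappa=\rho\Delta/(\rho-1)\in(1,\rho)$. Differentiation in $\lambda$ gives
\[
C_\rho:=\max_\lambda c_\lambda(\Delta)=H(\log\kappa)=H(\log\kappa-\Delta).
\]

\begin{prop}\label{prop}
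\begin{itemize}
\item[(a)] If $\delta\ge\delta^*$, then $\Phi A/C_\rho\le\es\le(1+\es/\delta)\Phi A/C_\rho$.
\item[(b)] $\ddet\le\delta^*\le2\ddet$, and $S_\beta(u,v)$ is within a factor $\rho$ of
\[
\frac{\Delta^2}{4\Phi}\cdot\frac{uv}{u+v}\cdot\big(\sqrt A+\sqrt{A+\beta}\big)^{-2}.
\]
\item[(c)] $\dmer\ge\frac65\ddet/(1+B/A)$. If $B/A\to0$, then $\delta^*\sim4\Phi A/\Gamma(1,5)$.
\item[(d)] If $\rho$ is fixed and $B/A\to\infty$, then $\delta^*\sim\ddet\sim\Phi B/\log\cosh(\Delta/2)$.
\end{itemize}
\end{prop}

Thus $\delta^*$ is of order $\Phi(A+B)/\Delta^2$, and merging is the binding constraint whenever $B<A/5$. As $\rho\to1$, part (b) gives $\ddet\sim8\Phi(\sqrt A+\sqrt{A+B})^2/\Delta^2$. If also $B/A\to0$, then $\ddet\sim32\,\Phi A/\Delta^2$, whereas $\dmer\sim38.4\,\Phi A/\Delta^2$.

Under the assumptions of CF, and with $\alpha\to0$ slowly, $\delta^*=O(\log^2T)$. For $\delta\asymp T^\Theta$, their error $T^{2-2\Theta}$ is replaced by $(1+o(1))(1-\Theta)\Phi C_\rho^{-1}\log T$, and every $\Theta\in(0,1)$ is allowed. For $\delta\asymp T$, their error $\log^{2+\vartheta}T$ is replaced by any sequence tending to infinity.

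\subsection{Post-processing of the change-points}
\label{sec:post}

This step is used when the cells are too long to resolve $\es$. It involves a small constant $\theta>0$. Fix an accepted candidate, let $z$ be its $q$th point, and put $\ell=mK/4$ and $j=\lceil\theta\es\rceil$. Let $\wh\cK_q$ be the set of sequences that vote for some $(b,\xi)$ with $|b-z|\le R$.

For $k\in\wh\cK_q$, let $\wh\sigma_-$ and $\wh\sigma_+$ be the means of $Y_t^{(k)}$ over $(mz-2\ell,mz-\ell]$ and $(mz+\ell,mz+2\ell]$. For the multiples $u$ of $j$ in $[mz-\ell,mz+\ell]$, compute
\[
F(u)=\operatorname{sign}(\wh\sigma_+-\wh\sigma_-)\sum_{t=mz-\ell+1}^{u}\big\{Y_t^{(k)}-\kappa\min(\wh\sigma_-,\wh\sigma_+)\big\}.
\]
Keep those $u$ for which $F(u)<F(u')$ whenever $|u'-u|>(2+\gamma)\es$. The estimate from sequence $k$ is the midpoint of the range of the kept points, or $mz$ if there are none. Finally, $\wh\eta_q$ is the median of these estimates over $\wh\cK_q$.

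\section{The SV algorithm in the multivariate LSW model}
\label{sec:lsw}

The $p$-variate LSW model of CF, which extends that of Nason et al.\ (2000), is
\[
X^{(l)}_t=\sum_{i\le-1}\sum_{u\in\mathbb Z}W_i^{(l)}(u/T)\,\psi_{i,t-u}\,\varepsilon^{(l)}_{i,u},\qquad l=1,\dots,p .
\]
The vectors $\varepsilon_{i,u}$ are independent with laws $\mathcal N_p(0,\Sigma_i(u/T))$, where $\Sigma_i$ has unit diagonal. The wavelet $\psi_i$ has unit norm and support in $[0,L2^{-i})$ for an integer $L$, and $|W_i^{(l)}|\le C_W2^{i/2}$. As functions of $u\in\mathbb Z$, $W_i^{(l)}$ and $\Sigma_i$ change only between $\eta_q$ and $\eta_q+1$, $q=1,\dots,N$.

\subsection{Wavelet periodograms and cross-periodograms}

Let $w^{(l)}_{i,t}=\sum_uX_u^{(l)}\psi_{i,t-u}$, assuming that the initial values needed by these filters are observed. Following CF, we take a fixed list of $d$ sequences of the form $(w^{(l)}_{i,t})^2$ or $(w^{(l)}_{i,t}\pm w^{(l')}_{i,t})^2$, at scales $-I\le i\le-1$. The $k$th of them equals $\tilde\sigma^{(k)}_t(Z^{(k)}_t)^2$, where $Z^{(k)}$ is Gaussian with unit variances. Its mean $\tilde\sigma_t^{(k)}$ is not exactly piecewise constant. Let $\sigma_t^{(k)}$ be the value that this mean would take if all the $W_i^{(l)}$ and $\Sigma_i$ were frozen at time $t$.

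\subsection{Application to multivariate time series}

\begin{thm}\label{thm:lsw}
Suppose that $\sigma^{(k)}_t$ and $Z^{(k)}_t$ satisfy (A1)--(A3) and that $\sigma_t^{(k)}\ge\sigma_0>0$. There is $c>0$, depending only on $\gamma,\bar\rho,C_W,L$ and $\sigma_0$, with the following property. If $2^I\le c\,\Phi A$ and the conditions of Theorem~\ref{thm:up} hold, then the SV algorithm applied to these sequences satisfies \eqref{eq:main}.
\end{thm}

Under the conditions of CF, the lower bound on the levels can always be arranged, by adding independent $\mathcal N(0,\sigma^*)$ noise to each sequence before squaring. This adds $\sigma^*$ to both $\sigma$ and $\tilde\sigma$, preserves (A2), and gives (A3) with $\rho=2\sigma^*/(2\sigma^*-\sigma_*)$. Now choose $\alpha$ so that $A=\max(\log T,2^I/c)$. A spacing of order $\log(pT)+2^I$ then suffices, and the error is $O(\log T+2^I)$. CF take $I\le(2+\vartheta)\log\log T$, so this error is $o(\log^{2+\vartheta}T)$ and their second theorem is improved as well. We do not claim that the constants are optimal in the LSW model, where the periodograms need not be sufficient.

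\subsection{Choice of the parameters}

The algorithm takes $\delta,s,\rho$ and $\Phi$ as inputs. The classes are nested, so conservative values are valid as long as they satisfy the spacing condition. In particular, if $\rho$ and $\Phi$ are unknown constants, one can let $\rho\downarrow1$ and $\Phi\uparrow\infty$ slowly, at the cost of an arbitrarily slowly growing factor in the spacing and the error. Our proofs need a very large $K$, and the constant in the running time grows with $K$. The algorithm therefore shows that the limits are attainable, and we make no claim about its finite-sample performance.

\appendix
\section{Proof of Theorem \ref{thm:up}}

We begin with a tail bound. Its determinant step is a case of Jensen's trace inequality (Hansen and Pedersen, 2003).

\begin{lem}\label{lem:tail}
Let $Z$ satisfy (A2), let $I_1,\dots,I_J$ be disjoint nonempty sets of times, and let $y_i$ be the logarithm of the mean of $Z_t^2$ over $I_i$.
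\begin{itemize}
\item[(a)] If each $\mathcal A_i$ is either $\{y_i\ge z_i\}$ with $z_i\ge0$ or $\{y_i\le z_i\}$ with $z_i\le0$, then $\p(\bigcap_i\mathcal A_i)\le\exp\{-\sum_i|I_i|H(z_i)/(2\Phi)\}$.
\item[(b)] $\p\{\sum_i|I_i|H(y_i)/(2\Phi)>(1+\gamma/10)z\}\le C^Je^{-(1+\gamma/16)z}$, where $C$ depends only on $\gamma$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\mathbf Q$ be the square root of $\operatorname{cov}(Z)/\Phi$, and let $\mathbf D$ be diagonal with entries $a_t<1$. If $v$ is a unit eigenvector of $\mathbf I-\mathbf{QDQ}$, its eigenvalue is
\[
(1-\|\mathbf Qv\|^2)\cdot1+\sum_t(\mathbf Qv)_t^2(1-a_t).
\]
This is a convex combination of positive numbers, so its logarithm is at least $\sum_t(\mathbf Qv)_t^2\log(1-a_t)$. Summing over an orthonormal eigenbasis and using $(\mathbf Q^2)_{tt}=1/\Phi$ gives
\[
\E\exp\Big(\frac1{2\Phi}\sum_ta_tZ_t^2\Big)=\det(\mathbf I-\mathbf{QDQ})^{-1/2}\le\prod_t(1-a_t)^{-1/(2\Phi)}.
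\]
Markov's inequality, with $a_t=1-e^{-z_i}$ on $I_i$ and $a_t=0$ elsewhere, proves (a).

For (b), split the sample space according to the signs of the $y_i$ and the integer parts $n_i$ of the summands. By (a), each part has probability at most $e^{-\sum n_i}$. The moment generating function of the sum at $\tau\in(0,1)$ is therefore at most $\{2e/(1-e^{\tau-1})\}^J$. Take $\tau=(1+\gamma/16)/(1+\gamma/10)$.
\end{proof}

The function $c_\lambda$ is convex and nonnegative, with $c_\lambda(0)=0$. Hence the minimum defining $G_\lambda$ is attained in $[-\Delta,0]$. The functions $G_\lambda$, $\Gamma$ and $S_\beta$ are continuous, nondecreasing in $u$ and $v$, and homogeneous of degree one. Since $c_\lambda(h)=c_{1-\lambda}(-h)$, $\Gamma$ is symmetric and $S_B\le S_0=\Gamma/(2\Phi A)$.

\begin{lem}\label{lem:G}
\begin{itemize}
\item[(a)] If $h_i-h_{i'}\ge\Delta$ for all $i\in U$ and $i'\in U'$, then $\sum_{i\in U\cup U'}c_\lambda(h_i)\ge G_\lambda(|U|,|U'|)$.
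\item[(b)] If $u\le v$ and $x\ge0$, then $G_\lambda(u,v+x)\le G_\lambda(u,v)+xG_\lambda(1,1)$. The same holds with the two arguments of $G_\lambda$ interchanged.
\item[(c)] $\Gamma(u,v)=\frac{uv}{u+v}\,\chi(\frac u{u+v})$, where $\chi$ is symmetric about $1/2$, nondecreasing on $(0,1/2]$, and $\chi(0+)=C_\rho$. Moreover,
\begin{equation}
\frac{uv}{u+v}\,C_\rho\le\Gamma(u,v)\le uC_\rho\le\Gamma(2u,2u).\label{eq:sand}
\end{equation}
\end{itemize}
\end{lem}
\begin{proof}
(a) Choose $h$ with $h_{i'}\le h\le h_i-\Delta$ for all such $i,i'$, and let $h^\circ$ be its projection onto $[-\Delta,0]$. Then $c_\lambda(h_{i'})\ge c_\lambda(h^\circ)$ and $c_\lambda(h_i)\ge c_\lambda(h^\circ+\Delta)$.

(b) We may assume $v>0$. Then $G_\lambda(u,v+x)\le(1+x/v)G_\lambda(u,v)$ and $G_\lambda(u,v)\le vG_\lambda(1,1)$.

(c) Let $\lambda,w\in(0,1)$ and $\varphi(a)=a\log a+(1-a)\log(1-a)$. We have $c_\lambda(h)=\max_a\{(a-\lambda)h-\mathrm{kl}(a,\lambda)\}$, where $\mathrm{kl}$ is the Bernoulli divergence, and the maximum is at $a=\lambda+c_\lambda'(h)$. So whenever $wa_1+(1-w)a_0=\lambda$,
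\[
G_\lambda(w,1-w)\ge w(a_1-\lambda)\Delta-\{w\varphi(a_1)+(1-w)\varphi(a_0)-\varphi(\lambda)\}.
\]
Equality holds for $a_1=\lambda+c'_\lambda(h+\Delta)>a_0=\lambda+c_\lambda'(h)$ with $h$ the minimizer, and these satisfy the constraint by the first-order condition. Put $z=a_1-a_0$ and maximize over $\lambda$. This gives
\[
\chi(w)=\sup_{0<z<1}\Big\{\Delta z-z^2\inf_{0<a<1-z}\varphi[a,a+wz,a+z]\Big\},
\]
where the square brackets denote a second divided difference.

By the Hermite--Genocchi formula, this difference is an integral of $\varphi''$ over convex combinations of its three nodes. As $\varphi''(a)=1/\{a(1-a)\}$ is convex, the difference is jointly convex in $(a,w)$. The infimum is thus convex in $w$. It is symmetric about $1/2$ because $\varphi(a)=\varphi(1-a)$, so it is nonincreasing on $(0,1/2]$. Finally, $G_\lambda(1,v)\uparrow c_\lambda(\Delta)$ as $v\to\infty$. This gives $\chi(0+)=C_\rho$ and the middle inequality in \eqref{eq:sand}. The outer ones follow from $\chi\ge C_\rho$.
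\end{proof}

By (c), $\Gamma(\cdot,\delta)$ is strictly increasing on $[0,\delta]$, and $S_0(w,3-w)$ is strictly increasing on $[0,1]$. If $\delta\ge\delta^*$, then $\Gamma(\delta/2,\delta)\ge\delta\Phi A\,S_0(1,1)\ge\Phi A$, so $\es$ is well defined. Taking $w=1/2$ in the definition of $\dmer$ gives $\delta^*S_0(1/2,5/2)\ge1$, so $w_0$ is well defined. For $w>1-w_0$ we have $\delta^*S_0(1-w,2+w)<1$. The definition of $\dmer$ and continuity now give
\begin{equation}
\delta^*S_B(w,3-w)\ge1\ \text{ on }[1-w_0,1],\qquad \delta^*S_0(w,3-w)\ge1\ \text{ on }[w_0,1].\label{eq:w0}
\end{equation}
From (c), $S_0(2\es,2\delta)=1$ and $\es\le\delta/2$, we also get
\begin{equation}
S_0((2+\gamma)\es,2\delta)\ge\frac{6+3\gamma}{6+\gamma}\ge1+\frac\gamma4,\qquad S_0(2(1-\gamma)\es,2\delta)\le\frac{3-3\gamma}{3-\gamma}\le1-\frac\gamma2.\label{eq:el}
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop}]
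Part (a) follows from \eqref{eq:sand}.

(b) One of $w$ and $1-w$ is at least $1/2$, so $1/\dmer\ge S_B(1/2,1/2)=1/(2\ddet)$. On $[-\Delta,\Delta]$, $c_\lambda''$ is within a factor $\rho$ of $\lambda(1-\lambda)$. Hence $G_\lambda(u,v)$ is within a factor $\rho$ of $\lambda(1-\lambda)\Delta^2uv/\{2(u+v)\}$. Also, $\max_\lambda\lambda(1-\lambda)/(A+\lambda\beta)=(\sqrt A+\sqrt{A+\beta})^{-2}$.

(c) Since $S_0/(1+B/A)\le S_B\le S_0$, we have $1\le\dmer S_0(1/2,5/2)\le1+B/A$ and $\ddet S_0(1,1)\le1+B/A$. By Lemma~\ref{lem:G}(c), $S_0(1,1)\ge\frac65S_0(1/2,5/2)$.

(d) $G_\lambda(1,1)$ is concave in $\lambda$ and vanishes at $0$. Its slope there is $\min_h\{H(h+\Delta)+H(h)\}=2\log\cosh(\Delta/2)$, and $2\Phi B\,S_B(1,1)$ tends to this slope. For any fixed $x\in(0,1)$, splitting at $w=1-x$ gives $1/\dmer\ge\min\{(1-x)S_B(1,1),\,xS_0(1,1)\}$. The first term is eventually the smaller.
\end{proof}

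In what follows we choose $\theta$ first, then $K$, then $A_0$. Since $c_\lambda''\le1/4$, we have $C_\rho\le\Delta^2/8$ and hence
\begin{equation}
\delta/2\ge\es\ge\Phi A/C_\rho\ge8\Phi A/\Delta^2.\label{eq:big}
\end{equation}
So $mK/\delta\to1$ as $A\to\infty$. We may therefore assume that $m\ge\delta/(2K)$, and that $\mu=m(K-4M)/\delta$ satisfies $\mu(1+\gamma/4)>1+\gamma/8$.

Let $\zeta$ and $\xi$ be candidates, let $f$ be a $\zeta$-signal, and let $g$ be a $\xi$-signal that jumps at $b$. Put $h=g-f$. Call a cell of $W_b$ \emph{clean} if it is both $\zeta$-clean and $\xi$-clean. At most $M=72$ cells of $W_b$ are not clean. Define
\[
\cC_\lambda=\sum_{i\ \mathrm{clean}}c_\lambda(h_i),\qquad\cS_\beta=\max_\lambda\frac{m\,\cC_\lambda}{2\Phi(A+\lambda\beta)}.
\]
Two cells $i,i'\in W_b$ form a \emph{pair} if $|h_i-h_{i'}|\ge\Delta$. By Lemma~\ref{lem:G}(a),
\begin{equation}
x\text{ disjoint pairs exist}\quad\Longrightarrow\quad\cS_\beta\ge m(x-M)S_\beta(1,1).\label{eq:pairs}
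\end{equation}
The spacing of candidates gives three facts about links. Neither end of a link lies in $\zeta\cap\xi$. No point of $\zeta\cup\xi$ lies strictly between its ends. Adjacent links lie on opposite sides of their common end, and their lengths satisfy $r+r'\ge K$.

\begin{lem}\label{lem:geo}
Suppose that $b\notin\zeta$ and that there are no $K$ disjoint pairs. Then $f$ jumps at a point $a$ such that $\{a,b\}$ is a link, of length $r$ say, and there is $v\ge2K$ with the following properties.
\begin{itemize}
\item[(a)] $\cS_\beta\ge mS_\beta((r-M)_+,\,v-2M)$ for all $\beta\ge0$.
\item[(b)] For each adjacent link, of length $r'$ say, either $v\ge2K+r'$, or $r<r'$ and there are $2(K-r')$ disjoint pairs.
\end{itemize}
\end{lem}
\begin{proof}
\emph{Short and long pieces.} Consider the cells between the two points of $(\zeta\cap\xi)\cup\{0,n\}$ that are nearest to $b$ on either side. In this stretch $f$ and $g$ never jump together, so each of their jumps is a jump of $h$ of size at least $\Delta$. These jumps cut the stretch into \emph{pieces}. The first and last pieces have at least $K$ cells each. Any two neighboring pieces have at least $K$ cells in total, because two of their three ends belong to the same candidate, counting $0$ and $n$ in both. The ends of a piece with fewer than $K$ cells form a link.

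Join two cells of $W_b$ if they lie in neighboring pieces. This bipartite graph has no matching of size $K$. By K\H{o}nig's theorem it has a vertex cover of size less than $K$. Call a piece meeting $W_b$ \emph{short} if all its cells in $W_b$ are in the cover, and \emph{long} otherwise. Two long pieces cannot be neighbors. Write $|P|$ for the number of cells of a piece $P$ in $W_b$. If $P$ has an end within $5K$ of $b$ and $|P|<K$, then $P\subset W_b$.

Call a piece \emph{central} if it has an end within $4K$ of $b$. We have two facts.
\begin{itemize}
\item[(1)] A central short piece has two neighbors, both long. Indeed, it has fewer than $K$ cells, so it is not first or last, and a short neighbor would put $K$ cells in the cover.
\item[(2)] If $P$ is central and long and $Q$ is short, then $|P|>|Q|$. This is clear if $|P|\ge K$. Otherwise $P$ has two short neighbors. One of them, $Q'$, differs from $Q$, and $|P|\ge K-|Q'|>|Q|$.
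\end{itemize}

\emph{The configuration around $b$.} Exactly one of the two pieces with an end at $b$ is short. Call it $U$. Its ends form a link $\{a,b\}$ of length $r=|U|$, and $f$ jumps at $a$. Let $P_-$ and $P_+$ be its left and right neighbors. If $|P_+|\ge2K$ or $P_+$ is the last piece, put $Q_+=\emptyset$. Otherwise let $Q_+$ be the next piece. It is central and short, and the piece after it is central and long. By (2), each cell of $Q_+$ can be paired with its own cell of that piece. Define $Q_-$ in the same way. We obtain $|Q_-|+|Q_+|$ disjoint \emph{outer} pairs, none of which meets $P_-\cup U\cup P_+$. Put $v_\pm=|P_\pm|+|Q_\pm|\ge K$ and $v=v_-+v_+$.

\emph{Proof of (a).} Suppose that the value of $h$ on $U$ lay between its values on $P_-$ and $P_+$. Pairing $P_-$ with $P_+$ and adding the outer pairs would give at least $\min(v_-,v_+)\ge K$ disjoint pairs. So the value on $U$ exceeds both of the others by at least $\Delta$, or falls below both by at least $\Delta$. In the first case, Lemma~\ref{lem:G}(a) and (b) give, for all $\lambda$,
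\begin{align*}
\cC_\lambda&\ge G_\lambda\big((r-M)_+,(|P_-|+|P_+|-M)_+\big)+(|Q_-|+|Q_+|-M)_+\,G_\lambda(1,1)\\
&\ge G_\lambda((r-M)_+,v-2M),
\end{align*}
where we used $|P_+|>r$. In the second case the same holds with the arguments interchanged.

\emph{Proof of (b).} Suppose that the adjacent link lies to the right of $U$, and let $e$ be its right end. The other case is symmetric.

Assume first that $P_+$ extends beyond $e$. If $|P_+|\ge2K$, then $v_+\ge K+r'$. Otherwise either $P_+$ is the last piece or the ends of $Q_+$ form a link. In both cases $P_+\cup Q_+$ reaches a point beyond $e$ that belongs to the same candidate as $e$. So again $v_+\ge K+r'$, and $v\ge2K+r'$.

If instead $P_+$ ends at $e$, then $r'=|P_+|>r$ and $|Q_+|\ge K-r'$. Pairing $U$ with $P_+$ and adding the outer pairs gives at least $r+K-r'\ge2(K-r')$ disjoint pairs.
\end{proof}

\begin{lem}\label{lem:sep}
Suppose that $b\notin\zeta$ and $\cS_B\le1+\gamma/8$. Then $f$ jumps at a point $a$ such that $\{a,b\}$ is an unbroken link. If this link is not tight, then $\cS_0>1+\gamma/8$.
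\end{lem}
\begin{proof}
By \eqref{eq:pairs}, $K$ disjoint pairs would give $\cS_B\ge m(K-M)/\delta^*\ge\mu(1+\gamma)$, which is excluded. So Lemma~\ref{lem:geo} applies.

Suppose that its link is broken. Then $r\ge R'$, and $v\ge2K+r'\ge3K-r$ by part (b) of that lemma. Let $w=\max(r/K,1-w_0)\in[1/2,1]$. We have $r-M\ge wK-2M\ge w(K-4M)$ and $v-2M\ge(3-w)(K-4M)$. By \eqref{eq:w0}, $\cS_B\ge\mu(1+\gamma)$, which is again excluded.

Now suppose that the link is not tight. If $r>R$, then $m(r-M)\ge(2+\gamma)\es$ and $m(v-2M)\ge2\mu\delta$, so $\cS_0\ge\mu(1+\gamma/4)$ by \eqref{eq:el}. Otherwise some adjacent link has $r'<R'$, and so
\[
r\ge K-r'>w_0K+M .
\]
If $v\ge2K+r'$, put $w=(r-M)/K\in(w_0,1)$. Then $v-2M\ge(3-w)K-3M$, and \eqref{eq:w0} gives $\cS_0\ge\mu(1+\gamma)$. If not, there are at least $2w_0K+M$ disjoint pairs. By \eqref{eq:pairs} and \eqref{eq:sand},
\[
\cS_0\ge mK\,S_0(2w_0,2w_0)\ge mK\,S_0(w_0,3-w_0)\ge\mu(1+\gamma).\qedhere
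\]
\end{proof}

\begin{lem}\label{lem:acc}
Any two accepted candidates $\zeta$ and $\xi$ have the same size, and their $q$th points are at most $R$ apart for every $q$.
\end{lem}
\begin{proof}
Consider the graph of unbroken links on the symmetric difference of $\zeta$ and $\xi$. Label each vertex by its number of votes in its own candidate, which is at least $s/2$. In any component, take a vertex with the largest label. By Step 2.2, it lies on a tight unbroken link, of length $r$ say. An adjacent link of length $r'$ satisfies $\max(r,r')\ge R'$ and $r<\max(R',r')$. These force $r'>r$ and $r'\ge R'$, so the adjacent link is broken. Each component is therefore a single link of length at most $R$. These links and the common points match $\zeta$ with $\xi$. The matching preserves order, since no point lies between the ends of a link.
\end{proof}

We now prove Theorem~\ref{thm:up}.

\medskip\noindent\emph{The truth is accepted.} The points $\bar\eta_q=\lfloor\eta_q/m\rfloor$ form a candidate $\bar\eta$, and $f_i^{(k)}=\log\sigma^{(k)}_{im}$ defines an $\bar\eta$-signal. Let $D_k(b)$ be the left side of \eqref{eq:vote} with $\xi=\bar\eta$ and $g=f^{(k)}$, now for any $b\in\{1,\dots,n-1\}$. Consider the following events.
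\begin{itemize}
\item[(E1)] Fewer than $s/10$ sequences have $\max_bD_k(b)>(1+\gamma/8)(A+B)$.
\item[(E2)] For each $q$, fewer than $|\cK_q|/10$ members of $\cK_q$ have $\max_{|b-\bar\eta_q|<K}D_k(b)>(1+\gamma/8)A$.
\end{itemize}
Apply Lemma~\ref{lem:tail}(b) to each $D_k(b)$, and Markov's inequality to the counts. This uses no assumption on the joint law of the sequences. Since $n\le2KT/\delta$ and $N\le T/\delta$, the probability that (E1) or (E2) fails is at most
\[
10(n+2KN)C^{12K}e^{-(1+\gamma/16)A}\le40KC^{12K}e^{-\gamma A/16}\alpha\le\alpha/2
\]
for large $A_0$. Assume from now on that both hold. Then more than $0.9|\cK_q|$ members of $\cK_q$ vote for $(\bar\eta_q,\bar\eta)$, so $\bar\eta$ passes Step 2.1.

Suppose that $k$ votes for $(b,\xi)$ using the signal $g$. Define $\cS_\beta$ with $\zeta=\bar\eta$ and $f=f^{(k)}$. By \eqref{eq:c}, $m\cC_\lambda/(2\Phi)\le(1-\lambda)(1+\gamma/8)A+\lambda D_k(b)$ for all $\lambda$. Hence
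\begin{equation}
\cS_\beta>1+\gamma/8\quad\Longrightarrow\quad D_k(b)>(1+\gamma/8)(A+\beta).\label{eq:imp}
\end{equation}
Let $b\in\xi\setminus\bar\eta$ lie on no tight unbroken link. By Lemma~\ref{lem:sep} and \eqref{eq:imp}, each voter for $(b,\xi)$ is counted in (E1), or is counted in (E2) for a $q$ such that $\{\bar\eta_q,b\}$ is an unbroken link. There are at most two such $q$. If there is none, then $V(b,\xi)<s/10$. Otherwise the one with the larger $|\cK_q|$ satisfies $V(b,\xi)<0.3|\cK_q|<V(\bar\eta_q,\bar\eta)$. So $\bar\eta$ passes Step 2.2.

By Lemma~\ref{lem:acc}, $\wh N=N$, and the estimates of Step 3 have error at most $mR/2+m=(1+\gamma/2)\es+37m$. This proves \eqref{eq:main} when $74m\le\gamma\es$.

\medskip\noindent\emph{Post-processing.} Now let $74m>\gamma\es$. Then $R\le72+222/\gamma$, a bound that does not involve $K$. The set $\wh\cK_q$ contains more than $0.9|\cK_q|$ members of $\cK_q$. A sequence in $\wh\cK_q\setminus\cK_q$ votes at some $b$ with $|b-\bar\eta_q|\le2R$, and the cells on the two sides of $b$ give at least $K-2R$ disjoint pairs. For large $K$, \eqref{eq:pairs} and \eqref{eq:imp} show that it is counted in (E1). Thus $|\wh\cK_q\setminus\cK_q|<|\cK_q|/10$.

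Choose $\theta\le\gamma/12$ so that, for all $\rho\in(1,\bar\rho]$,
\[
y_-=\log\kappa-3\theta\Delta>0,\qquad y_+=\log\kappa-\Delta+3\theta\Delta<0,\qquad H(y_\pm)\ge(1-\gamma/8)C_\rho .
\]
To see that this is possible, note that $(\log\kappa)/\Delta\to1/2$ as $\rho\to1$, so this ratio stays in a compact subset of $(0,1)$. Hence $C_\rho/\Delta^2$ is bounded below, while $|H'|\le\bar\rho\Delta$ on $[-\Delta,\Delta]$. By \eqref{eq:big} we may assume that $3j\le\gamma\es/2$.

Fix $k\in\cK_q$ and a nonrandom $z$ with $|z-\bar\eta_q|\le R$. By symmetry, assume that the jump is upward. Let $\eta^-$ be the last multiple of $j$ not above $\eta_q-j$, and $\eta^+$ the first not below $\eta_q+j$. For large $K$, both lie in $[mz-\ell,mz+\ell]$, and every other change-point is at least $j$ away from $(mz-2\ell,mz+2\ell]$.

We have $H(-\theta\Delta)\ge\theta^2H(-\Delta)\ge\theta^2C_\rho$ and $\ell>\gamma K\es/296$. By Lemma~\ref{lem:tail}(a) and \eqref{eq:big}, the two means of $Z_t^2$ that enter $\wh\sigma_\pm$ have logarithms in $[-\theta\Delta,\theta\Delta]$, except with probability at most $4\exp(-\theta^2\gamma KA/592)$. This is at most $4e^{-2A}$ for large $K$. Outside that event:
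\begin{itemize}
\item $\wh\sigma_+>\wh\sigma_-$;
\item if $u>\eta^+$ and $F(u)\le F(\eta^+)$, the mean of $Z_t^2$ over $(\eta^+,u]$ is at most $e^{y_+}$;
\item if $u<\eta^-$ and $F(u)\le F(\eta^-)$, the mean of $Z_t^2$ over $(u,\eta^-]$ is at least $e^{y_-}$.
\end{itemize}
For an interval of length $x$, either of these deviations has probability at most $\exp\{-(1-\gamma/8)Ax/(2\es)\}$. Sum over both sides and over the multiples $x\ge(2+\gamma/2)\es$ of $j$. The series are geometric with ratio at most $e^{-\theta A/4}\le1/2$, so the total is at most $4e^{-(1+\gamma/16)A}$.

Outside all these events, whichever of $\eta^\pm$ has the smaller value of $F$ is kept, because $\eta^+-\eta^-\le3j$. Any two kept points are within $(2+\gamma)\es$ of each other. The estimate from sequence $k$ therefore has error at most $(1+\gamma/2)\es+2j\le(1+\gamma)\es$.

There are at most $K$ values of $z$. By Markov's inequality, except with probability $80KNe^{-(1+\gamma/16)A}\le\alpha/2$, for every $q$ fewer than $|\cK_q|/10$ members of $\cK_q$ fail for any such $z$. Then $\wh\cK_q$ supplies more than $0.8|\cK_q|$ accurate estimates and fewer than $0.2|\cK_q|$ others. The median is accurate, and \eqref{eq:main} follows.

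\medskip\noindent\emph{Running time.} The conditions of Step 2 at a point $b$ involve $\zeta$ and $\xi$ only within $8K$ of $b$, so there are boundedly many local patterns. Once the positions and signs of the jumps are fixed, \eqref{eq:vote} is a convex problem in at most 13 levels. It can be solved by running through the sets of active constraints, since each group of tied levels has a closed-form optimal shift. All votes thus cost $O(dn)$ operations.

The accepted candidates are the complete paths in a graph with $n$ layers of bounded width, whose nodes are the local patterns. A forward and a backward pass find the nodes that lie on such paths. By Lemma~\ref{lem:acc}, each of these nodes determines the number of points that precede it, which gives the ranges in Step 3. The post-processing windows are disjoint, and the kept points can be read from running minima of $F$. The total cost is $O(dT)$. \hfill$\square$

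\section{Proof of Theorem \ref{thm:low}}

We build the models from independent blocks of time, each cut into at most four intervals. For $1\le\ell'\le\ell$, there is an orthogonal projection of $\mathbb R^\ell$ with rank $\ell'$ and constant diagonal (Horn, 1954). For an interval of length $\ell$, take $\ell'=\lceil\ell/\Phi\rceil$ and multiply this projection by $\ell/\ell'$. The result is a correlation matrix of norm at most $\Phi$, which we use for the noise on that interval. Different intervals are independent. If $\Phi$ is an integer, one can instead repeat each variable $\Phi$ times, and for fixed $\Phi$ the summability condition of CF then holds too.

Let $f$ be a profile of log-levels that is constant on each interval. One sequence on the block is then a fixed function of independent centered normal variables, with $\lceil\ell/\Phi\rceil$ variables of variance $e^f$ for each interval. Denote their joint law by $P_f$, and put $\omega=e^{-(1-\gamma/4)A}/8$.

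\begin{lem}\label{lem:ov}
Let $U$ be one of the intervals and $U'$ the rest of the block. Suppose that $|U|\le u+1$, $|U'|\le v+1$ and $S_\beta(u,v)\le1-\gamma/2$. For large $A_0$, there are a sign, a constant $|h|\le\Delta$ and a probability measure $Q$ such that $g=f+h\pm\Delta1_U$ satisfies
\[
4\omega Q\le P_g,\qquad 4\omega Q\le e^\beta P_f .
\]
The sign does not depend on $f$, and either sign may be used if $\beta=0$.
\end{lem}
\begin{proof}
Suppose that $G_\lambda(u,v)\le2\Phi(1-\gamma/2)(A+\lambda\beta)$ for all $\lambda$, and take the plus sign. If the bound holds for $G_\lambda(v,u)$, interchanging $U$ and $U'$ gives the minus sign. Both bounds hold when $\beta=0$. The functions
\[
F_1=uH(y_1)+vH(y_2),\qquad F_2=uH(y_1+h+\Delta)+vH(y_2+h)
\]
are convex in $(y_1,y_2,h)\in[-\Delta,\Delta]^2\times[-\Delta,0]$. By \eqref{eq:c}, the minimum of $(1-\lambda)F_1+\lambda F_2$ on this set is $G_\lambda(u,v)$. The minimax theorem gives a point at which $F_1\le2\Phi(1-\gamma/2)A$ and $F_2\le2\Phi(1-\gamma/2)(A+\beta)$.

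Let $x=g+y_11_U+y_21_{U'}$. There are at most $u/\Phi+2$ normal variables on $U$ and at most $v/\Phi+4$ on $U'$. A variable whose log-variances differ by $y$ contributes mean $H(y)/2$ and variance $(e^y-1)^2/2$ to a log-likelihood ratio, and here $|y|\le2\log\bar\rho$. So under $P_x$, the means of $\log(dP_x/dP_g)$ and $\log(dP_x/dP_f)$ are at most $(1-\gamma/2)A+C$ and $(1-\gamma/2)(A+\beta)+C$. Their variances are at most $C$ times their means, with $C$ depending only on $\bar\rho$. By Chebyshev's inequality, the two ratios are below $(1-\gamma/4)A$ and $(1-\gamma/4)(A+\beta)$ on an event of probability at least $1/2$. Let $Q$ be $P_x$ conditioned on that event.
\end{proof}

In each case below we give two types of block, each a finite mixture of admissible laws. Their \emph{overlap}, the mass of the minimum of the two mixtures, will be at least $\omega/2$. We split the panel into $D=\lfloor d/s\rfloor$ groups of at least $s$ identical sequences, and call each group a row. Note that $e^B\le2D$.

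\medskip\noindent\emph{Case (A): $\delta\le(1-\gamma)\ddet$.} Use two intervals of length $\delta$, and apply Lemma~\ref{lem:ov} with $f=0$ and $\beta=B$. The rows are independent. In type 0 they all have law $P_f$. In type 1 a uniformly chosen row has law $P_g$ instead, which adds one change-point. Let $\Xi$ be the average over the rows of the function $\omega\,dQ/dP_f$, which is at most $D/2$. The likelihood ratio of type 1 to type 0 is at least $\Xi$. Under type 0, $\E\Xi=\omega$ and $\E\Xi^2\le\omega^2+\omega/2$. The overlap is thus at least $\E\min(1,\Xi)\ge\E(\Xi-\Xi^2/4)\ge\omega/2$.

\medskip\noindent\emph{Case (B): $\delta\le(1-\gamma)\dmer$ and $D\ge2$.} Let $w$ attain the minimum defining $\dmer$, and put $r=\lfloor w\delta\rfloor$. Use intervals of lengths $\delta,r,\delta-r,\delta$. Let $f$ be $0$ on the first two and $\pm\Delta$ on the last two, with the sign that Lemma~\ref{lem:ov} supplies for the second interval and $\beta=B$. That lemma gives $g_1$ and $Q_1$, where $g_1$ has its only jump at $\delta$. Applied to the third interval with $\beta=0$ and the opposite sign, it gives $g_2$ and $Q_2$, where $g_2$ has its only jump at $2\delta$.

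Let $\Pi_i$ be the product law with $Q_1$ in row $i$ and $Q_2$ in the other rows, and let $\Pi=D^{-1}\sum_i\Pi_i$. Each marginal of $\omega\Pi$ is at most $\omega Q_1/D+\omega Q_2\le P_f$. The marginals of $\omega\Pi_i$ are at most $P_{g_1}$ in row $i$ and at most $P_{g_2}$ elsewhere. Each of these measures can be completed to a joint law with exactly those marginals, by adding $1-\omega$ times the product of the normalized remainders.

Type 0 is the completion of $\omega\Pi$, and has one change-point. Type 1 is the uniform mixture of the completions of the $\omega\Pi_i$, each of which has two. Both types dominate $\omega\Pi$, so their overlap is at least $\omega$.

If $B\le\gamma A/2$, there is also a jointly Gaussian construction. The proof of Proposition~\ref{prop}(c) gives $\delta S_0(1/2,5/2)\le(1-\gamma)(1+\gamma/2)\le1-\gamma/2$. Use intervals of lengths $\delta,\lceil\delta/2\rceil,\lceil\delta/2\rceil,\delta$, and form $f$ and $g_1$ as above, with $\beta=0$. Take two rows only. The first has law $P_f$ in type 0 and $P_{g_1}$ in type 1. The second is the first reversed in time within the block. The types have one and two change-points, and their overlap is at least $4\omega$.

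\medskip\noindent\emph{Case (C): $\delta\ge\delta^*$.} Make all the sequences identical. Use intervals of lengths $\delta,r,\delta$ with $r=\lfloor2(1-\gamma)\es\rfloor+1\le\delta$. Let $f$ equal $\Delta$ on the last interval and $0$ elsewhere. By \eqref{eq:el}, Lemma~\ref{lem:ov} applies to the middle interval with $\beta=0$ and the plus sign. The types $P_f$ and $P_g$ have overlap at least $4\omega$. Each has one change-point, and the two locations are more than $2(1-\gamma)\es$ apart.

\medskip\noindent\emph{Joining the blocks.} Concatenate $J=\lfloor(T-\delta)/(4\delta)\rfloor\ge T/(9\delta)$ independent blocks, whose types are chosen by fair coins. Follow them by a stretch with log-level $0$ and independent noise, which has length at least $\delta$. All log-levels so far lie in $[-2\Delta,2\Delta]$. Add $5\Delta$ on every second one of these $J+1$ parts, so that every sequence jumps by at least $\Delta$ at every junction. Each resulting model belongs to $\cP$. It is jointly Gaussian unless the first construction of Case (B) is used.

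Each block can be generated as follows. With probability $\omega/2$, independently of its type, the block is declared uninformative and its data are drawn from a law common to both types. Otherwise they are drawn from the remainder of the law of its type. The number $J'$ of uninformative blocks is binomial, with mean $J\omega/2\ge\alpha e^{\gamma A/4}/144$.

Tell the estimator which blocks are uninformative, and the types of all the others. The remaining $J'$ types are still independent fair bits. In Cases (A) and (B), $N$ determines their sum. In Case (C), location estimates with error at most $(1-\gamma)\es$ determine all of them. The conditional probability of success is therefore at most the largest atom of the binomial law with parameters $J'$ and $1/2$. This atom is at most $1/2$ if $J'\ge1$, and it tends to $0$ as $J'\to\infty$.

For large $A_0$ we have $\E J'\ge4\alpha$, so the average probability of failure is at least $(1-e^{-4\alpha})/2>\alpha$. If $\alpha$ is fixed and $A\to\infty$, then $J'\to\infty$ in probability, and the probability of success tends to $0$. \hfill$\square$

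\section{Proof of Theorem \ref{thm:lsw}}

For a listed sequence at scale $i$, we have
\[
\tilde\sigma_t=\sum_{i'}\sum_uv_{i'}(u)\,(\psi_i*\psi_{i'})_{t-u}^2,\qquad0\le v_{i'}(u)\le4C_W^22^{i'},
\]
where $v_{i'}(u)$ is the variance of the corresponding combination of the $W_{i'}^{(l)}(u/T)\varepsilon^{(l)}_{i',u}$. The level $\sigma_t$ is the same sum with $v_{i'}(t)$ in place of $v_{i'}(u)$. Young's inequality gives $\|\psi_i*\psi_{i'}\|_2^2\le\|\psi_i\|_1^2\le L2^I$.

Let $t$ be at distance at least $r\ge2L2^I$ from every change-point. Only the scales with $2^{i'}<2L/r$ contribute to $\tilde\sigma_t-\sigma_t$, so $|\tilde\sigma_t-\sigma_t|\le16C_W^2L^22^I/r$. With $\Lambda=2^I\max(2L,32C_W^2L^2/\sigma_0)$, it follows that
\[
|\log(\tilde\sigma_t/\sigma_t)|\le\Lambda/r\qquad\text{whenever }r\ge\Lambda .
\]
By \eqref{eq:big}, both $m$ and $j$ are at least a constant multiple of $\Phi A/\Delta^2$. By taking $c$ small, we can therefore make $\Lambda/m$, $\Lambda^2/(m\Phi A)$ and $\Lambda/(j\Delta)$ as small as we wish. The law of the data enters the proof of Theorem~\ref{thm:up} in two places.

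The first is the tail bound for $D_k(b)$. An $\bar\eta$-clean cell is at distance at least $m$ from every change-point. On it, $x_i^{(k)}-f_i^{(k)}=y+x$, where $y$ is the logarithm of the mean of $Z_t^2$ and $|x|\le\Lambda/m$. We have
\[
H(y+x)=H(y)+(e^y-1)(e^x-1)+H(x),\qquad|e^y-1|\le H(y)+\sqrt{2H(y)} .
\]
Hence $H(y+x)\le(1+\gamma/100)H(y)+Cx^2$ for small $|x|$, with $C$ depending only on $\gamma$. Let $D^0_k(b)$ be $D_k(b)$ with each $x$ set to $0$. For small $c$ we get $D_k(b)\le(1+\gamma/100)D_k^0(b)+\gamma A/100$. So for $z\ge A$, the inequality $D_k(b)>(1+\gamma/8)z$ implies $D^0_k(b)>(1+\gamma/10)z$. Lemma~\ref{lem:tail}(b) then gives the same bound as before.

The second is the post-processing. Its analysis involves only observations at distance at least $j$ from every change-point, and for these $|\log(\tilde\sigma_t/\sigma_t)|\le\theta\Delta$ when $c$ is small. The margin $3\theta\Delta$ in $y_\pm$ covers the noise in $\wh\sigma_\pm$, the bias in $\wh\sigma_\pm$, and the bias in the increments of $F$. The sign in $F$ is still correct, since $4\theta<1$. The rest of the proof is unchanged. \hfill$\square$

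\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Barigozzi, M., Cho, H. and Fryzlewicz, P. (2018). Simultaneous multiple change-point and factor analysis for high-dimensional time series. \emph{J. Econometrics} 206, 187--225.
\item Bastian, P., Tieplova, D., D\"ornemann, N. and Kutta, T. (2026). Change point detection and localization in high-dimensional time series. arXiv:2608.14344.
\item Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 273--325.
\item Cen, Z. and Cho, H. (2026). Multiple change point detection in the mean and covariance of high-dimensional matrix time series. arXiv:2610.07392.
\item Chan, H. P. and Chen, H. (2017). Multi-sequence segmentation via score and higher-criticism tests. arXiv:1706.07586.
\item Chan, H. P. and Walther, G. (2015). Optimal detection of multi-sample aligned sparse signals. \emph{Ann. Statist.} 43, 1865--1895.
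\item Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.} 23, 493--507.
\item Cho, H. (2016). Change-point detection in panel data via double CUSUM statistic. \emph{Electron. J. Statist.} 10, 2000--2038.
\item Cho, H. and Fryzlewicz, P. (2015). Multiple-change-point detection for high dimensional time series via sparsified binary segmentation. \emph{J. R. Statist. Soc. B} 77, 475--507. arXiv:1611.08639. Note of corrections dated 28 January 2015.
\item Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference. \emph{J. R. Statist. Soc. B} 76, 495--580.
\item Gasparin, M. and Ramdas, A. (2024). Merging uncertainty sets via majority vote. arXiv:2401.09379.
\item Hansen, F. and Pedersen, G. K. (2003). Jensen's operator inequality. \emph{Bull. London Math. Soc.} 35, 553--564.
\item Horn, A. (1954). Doubly stochastic matrices and the diagonal of a rotation matrix. \emph{Amer. J. Math.} 76, 620--630.
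\item Hu, S., Huang, J., Chen, H. and Chan, H. P. (2023). Likelihood scores for sparse signal and change-point detection. \emph{IEEE Trans. Inform. Theory} 69. arXiv:2105.07137.
\item Huber, P. J. (1968). Robust confidence limits. \emph{Z. Wahrsch. Verw. Gebiete} 10, 269--278.
\item Jang, J. and Walther, G. (2024). Fast and optimal changepoint detection and localization using Bonferroni triplets. arXiv:2410.14866.
\item Moen, P. A. J. (2024). Minimax rates in variance and covariance changepoint testing. arXiv:2405.07757.
\item Nason, G. P., von Sachs, R. and Kroisandt, G. (2000). Wavelet processes and adaptive estimation of the evolutionary wavelet spectrum. \emph{J. R. Statist. Soc. B} 62, 271--292.
\item Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. \emph{Electron. J. Statist.} 17, 1240--1315.
\item Reale, M., Price, C. and Robertson, B. (2026). Sharp sparsity transitions for dating common mean breaks in panels. arXiv:2612.49789.
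\item Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. \emph{Ann. Statist.} 51, 1586--1610.
\item Wang, D., Yu, Y. and Rinaldo, A. (2021). Optimal covariance change point localization in high dimensions. \emph{Bernoulli} 27, 554--575.
\item Wang, T. and Samworth, R. J. (2018). High dimensional change point estimation via sparse projection. \emph{J. R. Statist. Soc. B} 80, 57--83.
\item Yadav, A. K., Cadir, C., Shkel, Y. Y. and Gastpar, M. (2026). Locally private parametric methods for change-point detection. arXiv:2602.13619.
\item Zhang, X. and Chan, K.-S. (2023). Spectral change point estimation for high dimensional time series by sparse tensor decomposition. arXiv:2305.10656.
\end{list}}

\end{document}
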